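\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\av}[1]{\left\|#1\right\|_{\mathrm{av}}}

\title{Quantum ergodicity of empirical integral operators\\ with discontinuous kernels on the flat torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study typical eigenvectors of the kernel matrix and of the normalized graph Laplacians built from $n$ independent points in fixed dimension $m\geq 2$. The kernel jumps across the boundary of a smooth, positively curved, symmetric convex body of size $r$, as it does for random geometric graphs. For uniform points on the flat torus and fixed $r$, we prove that all but $o(n)$ eigenvectors equidistribute, while being asymptotically orthogonal to each of the lowest $O(n)$ Fourier modes. For an arbitrary density on $\R^m$, with $r\to0$ and $nr^m\to\infty$, we prove that all but $o(n)$ eigenvectors have vanishing mass on every ball of radius $O(r)$. The results hold in probability and come without rates.
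\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent samples from a probability measure $\mu$, and let $k$ be a symmetric non-negative kernel. Spectral methods in data analysis start from the matrices
\[
K_n=\frac1n\big(k(X_i,X_j)\big)_{1\le i,j\le n},\qquad (D_n)_{ii}=\frac1n\sum_{j=1}^n k(X_i,X_j),
\]
and from normalized Laplacians such as
\[
L_n'=I-\tfrac12\big(D_n^{-1}K_n+K_nD_n^{-1}\big),\qquad L_n^{\rm sym}=I-D_n^{-1/2}K_nD_n^{-1/2}.
\]
When $k$ is the characteristic function of $\{|x-y|<r\}$, the matrix $nK_n-I$ is the adjacency matrix of the random geometric graph.

These matrices are usually understood by comparison with integral operators on $L^2(\mu)$. Koltchinskii and Gin\'e \cite{KG} proved convergence of the eigenvalues of $K_n$. Von Luxburg, Belkin and Bousquet \cite{LBB} proved uniform convergence of Laplacian eigenvectors for continuous positive kernels. Dias \cite{Dias} introduced $L_n'$ and extended this uniform convergence to discontinuous kernels. For shrinking radii we refer to \cite{GGHS,CGL} and to the recent work of Divol \cite{Divol}.

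All these results describe a vanishing fraction of the $n$ eigenvectors. When the mean degree is large, almost all eigenvalues of the normalized Laplacian collapse to $1$; see \cite{Rai,Bor,AABR}. This point is the essential spectrum of the limiting operator, and it is the value excluded in \cite{Dias}. No spectral gap is available there, and the eigenvectors oscillate on the scale $n^{-1/m}$, where the sample is strongly disordered. One could therefore expect them to localize. In dimension one, or at bounded degree, a positive proportion of them do (Remark \ref{rem:sharp}). On the other hand, the simulations in \cite{DGK} show random matrix statistics for large radii, which suggests delocalization.

The aim of this work is to describe these remaining eigenvectors for kernels with a jump across a smooth, positively curved convex surface in dimension $m\ge2$. For uniform points on the torus and a fixed radius, almost all of them equidistribute (Theorem \ref{thm:QE}). For any density on $\R^m$ and any shrinking radius with diverging degree, almost all of them spread far beyond the range of the kernel (Theorem \ref{thm:deloc}). On the torus the continuous operator is diagonalized by plane waves, but these do not explain the equidistribution. Theorem \ref{thm:local} shows that typical eigenvectors correlate with none of the lowest $O(n)$ plane waves, and that their local averages depend only on the eigenvalue.

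Theorem \ref{thm:QE} is a quantum ergodicity theorem in the sense of Shnirelman \cite{Shn}. For graphs, such theorems are known for locally tree-like expanders of bounded degree \cite{ALM,AS}. Stronger statements hold for Wigner matrices \cite{BY,CES}, and the closest analogue of Theorem \ref{thm:deloc} is the theorem of Erd\H{o}s and Knowles on band matrices \cite{EK}. Our graphs have a fixed positive density of triangles among their two-step paths, and their $n^2$ entries are determined by only $mn$ random numbers, so those results do not apply. For geometric graphs of growing dimension the eigenvalue distribution is studied in \cite{CZ}. We know of no earlier equidistribution theorem for typical eigenvectors in fixed dimension.

The proof uses the discontinuity as its source of randomness. The jump makes the Fourier coefficients of $k$ oscillate, and by curvature their phases behave like independent random variables. The frequencies of size $\Lambda n^{1/m}$ then act as a noise of variance $\Lambda^{-1}$, made of rank one terms of size $\Lambda^{-(m+1)/2}$. For $m\ge 2$ the second number is much smaller than the first. Hence there is an energy resolution at which each term is a weak perturbation while their sum mixes the eigenvectors.

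Several ingredients come from elsewhere. The moment expansion in Section \ref{sec:phase} is the one used for random Vandermonde matrices \cite{RD,BD}. That a small Wigner component equidistributes eigenvectors is the principle behind \cite{BY,Ben}. We integrate by parts in the resolvent as in \cite{KKP}, and use products of two resolvents as in \cite{CES}.

\section{Definitions and statement of results}

Fix $m\ge2$. Let $\Omega\subset\R^m$ be a bounded open convex set with $\Omega=-\Omega$, whose boundary is smooth with positive Gauss curvature. Let $w:\R^m\to(0,\infty)$ be smooth and even, and put
\[
\kk=w\chi_\Omega,\qquad k(x,y)=\kk\Big(\frac{x-y}{r}\Big).
\]
This includes the characteristic function of a ball and the truncated Gaussian. The radius is either \emph{fixed}, or \emph{shrinking}, which means that $r=r_n\to0$ and $nr^m\to\infty$. On $\T^m=\R^m/\Z^m$ we represent $x-y$ in $[-\frac12,\frac12)^m$ and assume $r\overline\Omega\subset(-\frac12,\frac12)^m$. Set
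\[
h=n^{-1/m},\qquad R=r/h,\qquad c_\kk=\int\kk .
\]
In both regimes $R\to\infty$. Throughout, $H=H_n$ denotes any one of the matrices
\begin{equation}\label{eq:three}
nR^{-\frac{m-1}2}K_n,\qquad c_\kk R^{\frac{m+1}2}(I-L_n'),\qquad c_\kk R^{\frac{m+1}2}(I-L_n^{\rm sym}).
\end{equation}
We let $u_1,\dots,u_n\in\mathbb C^n$ be any measurably chosen orthonormal eigenbasis of $H$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Thus the $u_j$ are eigenvectors of $K_n$, $L_n'$ or $L_n^{\rm sym}$.

\begin{thm}\label{thm:QE}
Let $\mu$ be Lebesgue measure on $\T^m$ and let $r$ be fixed. For every $f\in L^2(\T^m)$,
\[
\lim_{n\to\infty}\E\,\frac1n\sum_{j=1}^n\Big|\sum_{i=1}^n f(X_i)|u_j(i)|^2-\int f\,d\mu\Big|^2=0 .
\]
\end{thm}

Equivalently, with probability tending to one, the measures $\sum_i|u_j(i)|^2\delta_{X_i}$ are $o(1)$-close to $\mu$ in the weak topology for all but $o(n)$ indices $j$.

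\begin{thm}\label{thm:deloc}
Let $\mu$ be any absolutely continuous probability measure on $\R^m$ and let $r$ be shrinking. For every $M>0$,
\[
\lim_{n\to\infty}\E\,\frac1n\sum_{j=1}^n\ \sup_{x\in\R^m}\sum_{i:\,|X_i-x|\le Mr}|u_j(i)|^2=0 .
\]
\end{thm}

In both theorems it follows that $\max_i|u_j(i)|\to0$ for almost all $j$. To describe the small scale structure on the torus, fix $\varrho>0$ and let
\[
\Pi_i=\{(X_l-X_i)/h:1\le l\le n\}\cap B_\varrho(0)
\]
be the rescaled sample seen from $X_i$. A \emph{local observable} is a matrix of the form
\[
A_{il}=\mathsf a\big((X_l-X_i)/h,\Pi_i\big)\ \text{ if }|X_l-X_i|<\varrho h,\qquad A_{il}=0\ \text{ otherwise},
\]
where $\mathsf a$ is bounded, measurable and independent of $n$. For example, $u^*Au$ can be the mass of $u$ on points with no other point within distance $h$, or the correlation of $u$ at distance of order $h$. We also write
\[
e_q=n^{-1/2}\big(e^{2\pi iq\cdot X_l}\big)_{1\le l\le n},\qquad q\in\Z^m,
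\]
for the sampled plane waves.

\begin{thm}\label{thm:local}
Let $\mu$ be Lebesgue measure on $\T^m$ and let $r$ be fixed or shrinking. Then:
\begin{enumerate}
\item For every local observable $A$ and every $\epsilon>0$ there is a deterministic bounded continuous function $F$ such that
\[
\limsup_{n\to\infty}\E\,\frac1n\sum_{j=1}^n|u_j^*Au_j-F(\lambda_j)|^2\le\epsilon .
\]
\item For every $M>0$,
\[
\lim_{n\to\infty}\E\,\frac1n\sum_{j=1}^n\ \sum_{|q|\le Mn^{1/m}}|u_j^*e_q|^4=0 .
\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:sharp}
The conditions $m\ge2$ and $nr^m\to\infty$ cannot be dropped. Take $w=1$ and uniform points. If $m=1$, two points at distance at most $1/n$ give equal rows of $K_n$ with probability bounded below. So some eigenbasis has, on average, a positive proportion of vectors supported on two points. If $nr^m$ stays bounded, isolated vertices have the same effect.
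\end{remark}

\begin{remark}
The theorems concern almost all eigenvectors and give no rate in $n$. We do not prove equidistribution for shrinking radii, and for fixed radii we do not treat non-uniform densities or curved manifolds.
\end{remark}

\section{Matrix analysis preliminaries}

For an $n\times n$ matrix $Y$ let $\tau(Y)=\frac1n\operatorname{tr}Y$, $|Y|=(Y^*Y)^{1/2}$ and $\|Y\|_2^2=\tau(Y^*Y)$. The operator norm is $\|Y\|$. We always write $z=E+i\eta$ with $\eta>0$. For Hermitian $H$ the resolvent $G=(z-H)^{-1}$ satisfies
\[
\|G\|\le\eta^{-1},\qquad \eta\|G\|_2^2=-\operatorname{Im}\tau(G)\le\tau|G|,\qquad \frac\eta\pi\int_\R\|G\|_2^2\,dE=1 .
\]

\begin{definition}
A sequence of random matrices $Y_n$ is \emph{negligible} if, for every $T>0$, the expected proportion of its singular values above $T$ tends to zero. It is \emph{tight} if the upper limit of this expected proportion tends to zero as $T\to\infty$.
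\end{definition}

By Ky Fan's inequalities for singular values, both classes are closed under sums, and the product of a tight and a negligible sequence is negligible.

Suppose that $H-\tilde H=Y_1+Y_2$, where all matrices are Hermitian. The resolvent identity gives
\begin{equation}\label{eq:stab}
\|(z-H)^{-1}-(z-\tilde H)^{-1}\|_2\le\frac2\eta\Big(\frac{\operatorname{rank}Y_1}{n}\Big)^{1/2}+\frac{\|Y_2\|_2}{\eta^2}.
\end{equation}
The functions $(z-t)^{-1}$ and their conjugates span a dense subspace of $C_0(\R)$. Hence, for $F\in C_0(\R)$, the quantity $\E\|F(H)-F(\tilde H)\|_2$ is small when $n^{-1}\E\operatorname{rank}Y_1$ and $\E\|Y_2\|_2$ are small. In particular it tends to zero when $H-\tilde H$ is negligible.

\begin{definition}
Let $H,H'$ be Hermitian, with orthonormal eigenpairs $(\lambda_l,u_l)$ and $(\lambda_j',u_j')$. For a matrix $B$ define
\[
V_\eta(H',H;B)=\frac1n\sum_{j,l}|u_j'^*Bu_l|^2\,\frac{4\eta^2}{(\lambda_j'-\lambda_l)^2+4\eta^2}.
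\]
\end{definition}

This quantity increases with $\eta$ and is at most $\|B\|_2^2$. If $f$ is unitary, the vectors $f^*u_j$ are eigenvectors of $f^*Hf$. Keeping only the terms $j=l$ gives
\begin{equation}\label{eq:QV}
\frac1n\sum_j|u_j^*fu_j|^2\le V_\eta(f^*Hf,H;I).
\end{equation}

\begin{lemma}\label{lem:V}
With $G'=(z-H')^{-1}$ we have
\[
V_\eta(H',H;B)=\frac\eta\pi\operatorname{Re}\int_\R\tau(G'BG^*B^*)\,dE .
\]
The range $|E|>T$ contributes at most $\|B\|^2t_T^{1/2}$ in absolute value, where
\[
t_T:=\frac\eta\pi\int_{|E|>T}\|G\|_2^2\,dE\le\tau\big(\chi_{\{|H|>T/2\}}\big)+\frac{2\eta}T .
\]
\end{lemma}
\begin{proof}
By residues, $\frac\eta\pi\int(z-\lambda')^{-1}(\bar z-\lambda)^{-1}dE=2i\eta/(\lambda-\lambda'+2i\eta)$, and we take real parts. The bounds follow from the Cauchy--Schwarz inequality and the tail of the Poisson kernel.
\end{proof}

\section{Relation between the empirical operator and a random phase model}\label{sec:phase}

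In this section and the next, $\mu$ is Lebesgue measure on $\T^m$, and $r$ is fixed or shrinking. For $p\in\R^m$ define the Hermitian matrix
\[
H^p_{il}=e^{-2\pi ip\cdot(X_i-X_l)/r}H_{il},\qquad\text{so that } H^0=H .
\]

Let $N(\xi)=\sup_{x\in\Omega}x\cdot\xi$. This function is homogeneous of degree one and smooth away from $0$, and $\nabla N$ maps the unit sphere onto $\partial\Omega$. Positive curvature gives $\partial_v^2N(\xi)>0$ for $0\neq v\perp\xi$. By the divergence theorem and stationary phase (see \cite{Herz} and \cite[Section 7.7]{Hor}),
\begin{equation}\label{eq:FT}
\hat\kk(\xi):=\int\kk(x)e^{-2\pi ix\cdot\xi}dx=2a(\xi)\cos\Big(2\pi N(\xi)-\frac{(m+1)\pi}4\Big)+O\big(|\xi|^{-\frac{m+3}2}\big)
\end{equation}
as $|\xi|\to\infty$. Here $a$ is smooth, positive and homogeneous of degree $-\frac{m+1}2$. Put
\[
\theta_q=2\pi rN(q)-\frac{(m+1)\pi}4,\qquad \phi_p(\xi)=2\pi p\cdot\nabla N(\xi).
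\]
Choose $\psi_\epsilon\in C_c^\infty(\R^m\setminus\{0\})$ with values in $[0,1]$ and equal to $1$ on $\{\epsilon\le|\xi|\le1/\epsilon\}$. For any family of phases $\vartheta=(\vartheta_q)$ define
\[
H^{p,\epsilon}[\vartheta]=\sum_{q\in\Z^m}2(\psi_\epsilon a)(hq)\cos\big(\vartheta_q+\phi_p(hq)\big)\,e_qe_q^* .
\]
We compare the true phases $\theta$ with independent phases $\Theta_q$, uniform on $(-\pi,\pi)$ and independent of the sample.

Let $\zeta_q$ be uniform signs, independent of each other and of everything else, including the eigenbasis of $H$. For real Schwartz functions $\psi$ and real $\varphi\in C_c^\infty(\R^m)$, we call
\[
S[\psi]=\sum_q\psi(hq)e_qe_q^*,\qquad S_\zeta[\psi]=\sum_q\zeta_q\psi(hq)e_qe_q^*,\qquad D[\varphi]=\operatorname{diag}\Big(\sum_l\varphi\Big(\frac{X_l-X_i}h\Big)\Big)
\]
the \emph{basic observables}. They are Hermitian. Extending $S$ linearly to complex $\psi$, Poisson summation gives, for large $n$,
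\begin{equation}\label{eq:poisson}
\varphi\big((X_l-X_i)/h\big)=S[\hat\varphi(-\,\cdot)]_{il}.
\end{equation}
Let $\cB$ be the $*$-algebra generated by bounded continuous functions of basic observables. Its elements are sequences of random matrices, and $\|B\|$ will denote a deterministic bound for their norms.

\begin{lemma}\label{lem:moments}
Fix $p$, $\epsilon$ and finitely many basic observables. For every product $Y$ of $l$ factors chosen among these observables, $H^{0,\epsilon}[\vartheta]$ and $H^{p,\epsilon}[\vartheta]$, the trace $\tau(Y)$ converges in $L^2$ to a constant. The constant is the same for $\vartheta=\theta$ and $\vartheta=\Theta$, and its modulus is at most $(Cl)^l$.
\end{lemma}

\begin{proof}
\emph{Step 1: expansion in flows.} The trace is a sum over labelings, by $\{1,\dots,n\}$, of the vertices of a directed graph. The graph consists of a \emph{main cycle}, with one edge for each factor not of the form $D[\varphi]$, and of one pendant edge for each $D[\varphi]$. By \eqref{eq:poisson}, every edge $e$ carries a matrix $\sum_qc^e_qe_qe_q^*$.

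Group the labelings according to which vertices receive equal labels. This gives at most $(l+1)!$ connected quotient graphs $\Gamma$. A \emph{flow} on $\Gamma$ is a function on edges whose incoming and outgoing sums agree at every vertex. Averaging over the sample retains exactly the frequencies $\mathbf q=(q_e)$ that form a $\Z^m$-valued flow. If $\beta$ is the number of edges outside a spanning tree, the contribution of $\Gamma$ to $\E\tau(Y)$ is
\begin{equation}\label{eq:flow}
(1+o(1))\,n^{-\beta}\sum_{\mathbf q}\E\prod_ec^e_{q_e}.
\end{equation}
The values on these $\beta$ edges are free coordinates. They identify integer flows with $\Z^{m\beta}$ and real flows $\boldsymbol\xi=(\xi_e)$ with $\R^{m\beta}$. Bounding $c^e$ in the supremum norm on tree edges and in $\ell^1$ on the others shows that \eqref{eq:flow} is at most $C^l$.

Write $e\sim e'$ if $\xi_e=\xi_{e'}$ for all flows. Outside finitely many proper subspaces, which contribute $o(1)$, we have $q_e=q_{e'}$ only if $e\sim e'$. There the expectation over the signs $\zeta$ is a constant. Call an edge \emph{oscillating} if it carries $H^{0,\epsilon}$ or $H^{p,\epsilon}$. Expanding the cosines, we are left with sums
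\begin{equation}\label{eq:osc}
n^{-\beta}\sum_{\mathbf q}\Psi(h\mathbf q)\,\E\exp\Big(i\sum_{e\ \rm oscillating}s_e\vartheta_{q_e}\Big),\qquad s_e=\pm1 .
\end{equation}
Here $\Psi$ is continuous, rapidly decreasing, and supported in the open set $U$ where $\xi_e\ne0$ for all oscillating $e$.

If the $s_e$ add up to zero on every equivalence class, the exponential equals $1$, and \eqref{eq:osc} tends to $\int\Psi$ for both choices of $\vartheta$. Otherwise \eqref{eq:osc} tends to $0$ for $\vartheta=\Theta$. We show that it also tends to $0$ for $\vartheta=\theta$. In that case the exponential is a constant multiple of $e^{2\pi ir\Phi(\mathbf q)}$, where
\[
\Phi(\boldsymbol\xi)=\sum_{e\ \rm oscillating}s_eN(\xi_e).
\]

\emph{Step 2: the Hessian of $\Phi$ vanishes nowhere on $U$.} Choose an oscillating edge $e$ whose class has sum $s\neq0$. Since $e$ is on the main cycle, its endpoints are connected in $\Gamma-e$. They are joined there by two paths whose common edges all separate these endpoints in $\Gamma-e$. To see this, double every separating edge and apply Menger's theorem; if $e$ is a loop, take empty paths. Closing the two paths with $e$ gives scalar flows $\alpha,\alpha'$ with $\alpha_e=\alpha'_e=1$.

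Let $e'\ne e$ be oscillating with $\alpha_{e'}\alpha'_{e'}\ne0$. Then $\{e,e'\}$ is an edge cut, so $\xi_{e'}=\pm\xi_e$ for all flows, with a fixed sign. The unit flow along the main cycle shows that the sign is $+$, that is, $e'\sim e$. Conversely, $e'\sim e$ implies $\alpha_{e'}=\alpha'_{e'}=1$. Therefore, for $v\in\R^m$,
\[
\partial_{\alpha\otimes v}\,\partial_{\alpha'\otimes v}\Phi(\boldsymbol\xi)=s\,\partial_v^2N(\xi_e).
\]
Since $m\ge2$, we can take $0\ne v\perp\xi_e$, and then this is not zero.

\emph{Step 3: cancellation.} By Step 2, every level set of $\nabla\Phi$ is null. Let $\mathcal Z=r^{-1}\Z^{m\beta}$ if $r$ is fixed, and $\mathcal Z=\{0\}$ if $r$ is shrinking. The set $\{\nabla\Phi\in\mathcal Z\}$ is closed in $U$ and null. By a cutoff and a partition of unity, we may thus assume that $\Psi$ is supported in a small neighborhood of a point $\boldsymbol\xi^0$ outside this set.

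There are $t_n\in\Z^{m\beta}$ such that $rt_n\to t$ and $t\cdot\nabla\Phi(\boldsymbol\xi^0)\notin\Z$. We have $ht_n=O(1/R)\to0$. So, uniformly for $h\mathbf q$ near $\boldsymbol\xi^0$,
\[
r\Phi(\mathbf q+t_n)-r\Phi(\mathbf q)=t\cdot\nabla\Phi(h\mathbf q)+o(1).
\]
The function $\Psi_1=\Psi/(e^{2\pi it\cdot\nabla\Phi}-1)$ is continuous with compact support. Up to $o(1)$, the sum $n^{-\beta}\sum\Psi(h\mathbf q)e^{2\pi ir\Phi(\mathbf q)}$ equals
\[
n^{-\beta}\sum_{\mathbf q}\Big(\Psi_1\big(h(\mathbf q+t_n)\big)e^{2\pi ir\Phi(\mathbf q+t_n)}-\Psi_1(h\mathbf q)e^{2\pi ir\Phi(\mathbf q)}\Big)=0 .
\]

\emph{Step 4: variance.} Expand $\E|\tau(Y)|^2$ in the same way, with two copies of the graph. Quotients that join the copies are connected and carry an extra factor $1/n$. In the other quotients, a frequency on one main cycle equals a frequency on the other only on proper subspaces. So the expectation factorizes up to $o(1)$, and the variance tends to zero.
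\end{proof}

\begin{prop}\label{prop:compare}
The sequences $H^p$ are tight. For $F_1,F_2\in C_0(\R)$ and $B_1,B_2\in\cB$, the following limits in $n$ exist in probability, are constant, and satisfy
\[
\lim_n\tau\big(F_1(H^p)B_1F_2(H)B_2\big)=\lim_{\epsilon\to0}\lim_n\tau\big(F_1(H^{p,\epsilon}[\Theta])B_1F_2(H^{0,\epsilon}[\Theta])B_2\big).
\]
\end{prop}

\begin{proof}
Let $Y$ be one of the matrices allowed as factors in Lemma \ref{lem:moments}. Its expected spectral distribution converges, with all moments, to a law with a finite exponential moment. Polynomials are dense in every $L^s$ of such a law, for $s<\infty$. Thus, for bounded continuous $F$, a polynomial $P$ can be chosen to make $\limsup_n\E\tau|F(Y)-P(Y)|^s$ as small as we like. By H\"older's inequality for traces, the convergence in Lemma \ref{lem:moments} extends, in probability, to products of bounded continuous functions of the factors.

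It remains to compare $H^p$ with $H^{p,\epsilon}[\theta]$. Consider the first matrix in \eqref{eq:three}. The entries of $H^p$ are values at $X_i-X_l$ of a function with Fourier coefficients $c_q/n$, where $c_q=R^{(m+1)/2}\hat\kk(rq+p)$. Let $c_q^\epsilon$ be the coefficient of $e_qe_q^*$ in $H^{p,\epsilon}[\theta]$. By \eqref{eq:FT},
\[
|c_q|\le C(R^{-1}+|hq|)^{-\frac{m+1}2},\qquad \max_{\epsilon\le|hq|\le1/\epsilon}|c_q-c_q^\epsilon|\to0 .
\]
Write $H^p-H^{p,\epsilon}[\theta]=Y_1+Y_2$ with $Y_1=\sum_{|hq|\le\epsilon}(c_q-c_q^\epsilon)e_qe_q^*$. For large $n$ the rank of $Y_1$ is at most $C\epsilon^mn$. By Parseval's identity, the off-diagonal entries contribute to $\E\|Y_2\|_2^2$ at most
\[
\frac1n\sum_{|hq|>\epsilon}|c_q-c_q^\epsilon|^2\le C\epsilon+o(1).
\]
The diagonal entries of $Y_2$ equal
\[
R^{-\frac{m-1}2}w(0)-\frac1n\sum_qc_q^\epsilon-\frac1n\sum_{|hq|\le\epsilon}(c_q-c_q^\epsilon).
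\]
The second term tends to zero by Lemma \ref{lem:moments} with $l=1$, and the third is $O(\epsilon^{(m-1)/2})+o(1)$. Hence $\limsup_n\E\|Y_2\|_2^2\le C\epsilon$. This proves tightness, and \eqref{eq:stab} allows us to let $\epsilon\to0$.

Finally let $\Delta=c_\kk r^mD_n^{-1}$. The variable $(D_n)_{ii}/(c_\kk r^m)$ has mean $1+o(1)$ and variance $O(R^{-m})$, so $\Delta-I$ is negligible. The other two choices in \eqref{eq:three} replace $H^p$ by $\frac12(\Delta H^p+H^p\Delta)$ or $\Delta^{1/2}H^p\Delta^{1/2}$. These differ from $H^p$ by negligible matrices.
\end{proof}

The random phase model does not involve $r$. So none of these limits depends on the radii. In particular, the spectral distribution of $H$ converges in probability to a probability measure $\nu$ that does not depend on them.

\section{Resolvent estimates}

We write $[Y]_q=e_q^*Ye_q$. The first lemma says that $[Y]_q$ is close to $\tau(Y)$ for most $q$ in a large set. It holds for all matrices $Y$ at once, so it applies to resolvents.

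\begin{lemma}\label{lem:sieve}
There is a constant $C_m$ such that, for each fixed $\Lambda\ge1$, with probability tending to one,
\[
\sum_{|hq|\le2\Lambda}\big|[Y]_q-\tau(Y)\big|^2\le C_m\,n\,\|Y\|_2^2\qquad\text{for all matrices }Y .
\]
\end{lemma}

\begin{proof}
Divide $\T^m$ into cubes $Q$ of side $1/K$, where $K=\lceil2\Lambda/h\rceil$. Fix $Q$ and put $Z_l=\#\{i<l:X_l-X_i\in Q\}$. The variables $Z_l-(l-1)K^{-m}$ are martingale differences. Their fourth moments are bounded, because given $X_l$ the variable $Z_l$ is binomial with mean at most $1$. By Burkholder's inequality their sum has fourth moment $O(n^2)$. So it exceeds $n^2K^{-m}\asymp n$ with probability $O(n^{-2})$. Apply this also to $-Q$ and sum over the $O(n)$ cubes. With probability tending to one, every cube contains $X_l-X_i$ for at most $4n^2K^{-m}$ pairs $i\ne l$.

Let $P(x)=\sum_{|hq|\le2\Lambda}c_qe^{2\pi iq\cdot x}$. Sobolev's inequality gives
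\[
\sup_Q|P|^2\le CK^m\sum_{|\alpha|\le m}K^{-2|\alpha|}\int_Q|\partial^\alpha P|^2 .
\]
Summing over $Q$ and using Parseval's identity, on the above event we get
\[
\frac1{n^2}\sum_{i\ne l}|P(X_l-X_i)|^2\le C_m\sum_q|c_q|^2 .
\]
Since $\sum_qc_q([Y]_q-\tau(Y))=\frac1n\sum_{i\ne l}Y_{il}P(X_l-X_i)$, the lemma follows from the Cauchy--Schwarz inequality and duality.
\end{proof}

The next lemma is the main estimate. In it, only the signs $\sigma_q$ are random, and nothing is assumed about the spectrum of $H_0$.

\begin{lemma}\label{lem:signs}
Let $H_0$ and $B$ be Hermitian $n\times n$ matrices with $\|B\|\le1$. Let $(e_q)_{q\in\cQ}$ be $J$ unit vectors such that
\begin{equation}\label{eq:bessel}
\frac1J\sum_q\big|[Y]_q-\tau(Y)\big|^2\le\kappa\|Y\|_2^2\qquad\text{for all }Y .
\end{equation}
Let $b_q\in[-b,b]$ satisfy $0<Jb^2/n\le C_0\delta$, where $\delta=\frac1n\sum_qb_q^2$. For independent uniform signs $\sigma_q$ put
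\[
W=\sum_q\sigma_qb_qe_qe_q^*,\qquad G=(z-H_0-W)^{-1},
\]
\[
y=\eta\,\E\|G\|_2^2,\qquad \ell=\E\tau|G|,\qquad c=\frac{\eta\,\E\tau(GBG^*)}y .
\]
Suppose that $s>0$ satisfies
\begin{equation}\label{eq:s}
\max\Big\{\frac\eta\delta,\ \frac b\eta,\ \sqrt{\frac\kappa\eta},\ \frac{\sqrt J}{n\eta}\Big\}\le s^2\le\frac14 .
\end{equation}
Then, with $C$ depending only on $C_0$,
\[
\eta\|\E G\|_2^2+\eta\,\big|\E\tau\big(G(B-c)G^*(B-c)\big)\big|\le Cs(1+\ell).
\]
\end{lemma}

\begin{proof}
Put $B_0=B-c$. Then $\|B_0\|\le2$ and $\E\tau(GB_0G^*)=0$. The left side is at most $5y$, so we may assume $y\ge s$. We have to bound $\eta|\E\tau(GY)|$ in two cases:
\[
\text{(a) }\ Y=(\E G)^*,\qquad\qquad\text{(b) }\ Y=B_0G^*B_0 .
\]
In both, $\|Y\|\le4/\eta$ and $\E\tau|Y|\le4\ell$.

Let $g=\E\tau(G)$, so that $\operatorname{Im}g=-y$, $|g|\le\ell$ and $|g|^2\le y/\eta$. The deterministic matrix $\mathsf M=(z-\delta g-H_0)^{-1}$ satisfies
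\[
\|\mathsf M\|\le\frac1{\delta y},\qquad G=\mathsf M+\mathsf M(W-\delta g)G .
\]
With $Z=GY\mathsf M$ we obtain
\begin{equation}\label{eq:dyson}
\E\tau(GY)=\E\tau(\mathsf MY)+\E\tau\big((W-\delta g)Z\big).
\end{equation}
The first term satisfies $\eta|\E\tau(\mathsf MY)|\le4\eta\ell/(\delta y)\le4s\ell$.

\emph{Step 1: integration by parts.} Let $t_q=(1+2\sigma_qb_q[G]_q)^{-1}$. By \eqref{eq:s}, $|t_q|\le2$. Changing the sign of $\sigma_q$ replaces $G$ by $G-2\sigma_qb_qt_qGe_qe_q^*G$, and hence $e_q^*G$ by $t_qe_q^*G$. So it replaces $[Z]_q$ by
\[
[Z]_q'=t_q\big([Z]_q-2\sigma_qb_q\bar t_q\,\mathsf r_q\big),
\]
where $\mathsf r_q=0$ in case (a), and $\mathsf r_q=[GB_0G^*]_q[G^*B_0\mathsf M]_q$ in case (b). We have
\[
\E\,\sigma_q[Z]_q=\tfrac12\E\,\sigma_q\big([Z]_q-[Z]_q'\big),\qquad 1-t_q=2\sigma_qb_qt_q[G]_q .
\]
Therefore
\begin{equation}\label{eq:ibp}
\E\tau\big((W-\delta g)Z\big)=\frac1n\sum_qb_q^2\,\E\Big\{\big(t_q[G]_q-g\big)[Z]_q+g\big([Z]_q-\tau(Z)\big)+|t_q|^2\mathsf r_q\Big\}.
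\end{equation}

\emph{Step 2: size of the factors.} For random numbers $(x_q)$ let $\av{x}^2=\frac1J\sum_q\E|x_q|^2$. By \eqref{eq:bessel}, every random matrix $Y'$ with $\|Y'\|_2\le C\|G\|_2$ satisfies
\begin{equation}\label{eq:iso}
\av{[Y']-\tau(Y')}\le C\sqrt{\kappa y/\eta}\le Cs^2\sqrt y\le Csy .
\end{equation}
Changing one sign is a rank one perturbation. It changes each of $\tau(G)$, $\eta\tau(GB_0G^*)$ and $\tau|G|$ by at most $C/(n\eta)$; for the last one, use interlacing. By the Efron--Stein inequality and \eqref{eq:s}, these three variables have standard deviation at most $Cs^2\le Csy$.

Apply \eqref{eq:iso} to $G$, to $\eta GB_0G^*$ and to $\delta yG^*B_0\mathsf M$. Using $y\le\ell$, we get
\[
\av{[G]-g}\le Csy,\qquad \eta\av{[GB_0G^*]}\le Csy,\qquad \delta y\av{[G^*B_0\mathsf M]}\le C\ell .
\]
Next,
\[
t_q[G]_q-g=t_q\big(([G]_q-g)(1-2\sigma_qb_qg)-2\sigma_qb_qg^2\big),
\]
where $b|g|\le\frac14$ and $b|g|^2\le s^2y$. Thus $\av{t[G]-g}\le Csy$.

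Applying \eqref{eq:iso} to $\eta\delta yZ$ gives $\eta\delta\av{[Z]-\tau(Z)}\le Cs$. Moreover $\eta\delta y|\tau(Z)|\le\eta\|G\|_2\|Y\|_2$. The right side has $L^2$ norm at most $Cy$, because $\|\E G\|_2^2\le y/\eta$ and $\eta\|G\|_2^2$ has mean $y$ and standard deviation at most $Csy$. Hence $\eta\delta\av{[Z]}\le C$.

\emph{Step 3: conclusion.} In \eqref{eq:ibp} use $b_q^2/n\le C_0\delta/J$ and the Cauchy--Schwarz inequality. After multiplication by $\eta$, the three terms are at most $Csy$, $Cs|g|$ and $Cs\ell$. Together with \eqref{eq:dyson}, this gives $\eta|\E\tau(GY)|\le Cs\ell$.
\end{proof}

We return to the empirical operator. From now on $G=(z-H)^{-1}$ and $G^p=(z-H^p)^{-1}$. Proposition \ref{prop:compare} allows us to define, as limits in probability,
\[
y(z)=\lim_n\eta\|G\|_2^2>0,\qquad \ell(z)=\lim_n\tau|G|=\int\frac{d\nu(t)}{|z-t|}.
\]

\begin{prop}\label{prop:resolvent}
Let $\gamma=\frac{m-1}{4(m+3)}$ and $p\ne0$. There are $C,\eta_0>0$, depending only on $\kk$ and $p$, such that for $\eta\le\eta_0$ and all $E\in\R$:
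\begin{enumerate}
\item $\lim_n\eta|\tau(G^pG^*)|\le C\eta^\gamma(1+\ell(z))$.
\item If $B\in\cB$ is Hermitian with $\|B\|\le1$, and $c(z)=\lim_n\eta\tau(GBG^*)/y(z)$, then
\[
\lim_n\eta\,\big|\tau\big(G(B-c(z))G^*(B-c(z))\big)\big|\le C\eta^\gamma(1+\ell(z)).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $\Lambda=\eta^{-4/(m+3)}$ and $\cQ=\{q:\Lambda\le|hq|\le2\Lambda\}$, so that $J\asymp\Lambda^mn$. By Proposition \ref{prop:compare} it suffices to prove the bounds, with the same constant, in the random phase model for each small $\epsilon$. So in this proof $G$ and $G^p$ are the resolvents of $H^{0,\epsilon}[\Theta]$ and $H^{p,\epsilon}[\Theta]$, and $\psi_\epsilon(hq)=1$ on $\cQ$. These two matrices have the same law. By Lemma \ref{lem:sieve}, \eqref{eq:bessel} holds with $\kappa=C\Lambda^{-m}$, with probability tending to one.

\textit{1.} For $q\in\cQ$ let $\sigma_q$ be the sign of $\Theta_q$. Then
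\[
\cos(\Theta_q+\phi_p)=\cos\Theta_q\cos\phi_p-\sigma_q\sin|\Theta_q|\sin\phi_p .
\]
Let $\cF$ be generated by the sample, the signs $\zeta$, the $\Theta_q$ with $q\notin\cQ$, and the $|\Theta_q|$ with $q\in\cQ$. The matrix $G$ is $\cF$-measurable. Given $\cF$, the matrix $H^{p,\epsilon}[\Theta]$ has the form $H_0+W$ of Lemma \ref{lem:signs}, with
\[
b_q=-2a(hq)\sin|\Theta_q|\sin\phi_p(hq),\qquad b=C\Lambda^{-\frac{m+1}2}.
\]
By the law of large numbers and homogeneity,
\[
\delta\to2\int_{\Lambda\le|\xi|\le2\Lambda}a^2\sin^2\phi_p\,d\xi=\frac{c_p}\Lambda\qquad\text{in probability}.
\]
Here $c_p>0$, because $\phi_p$ takes a whole interval of values. So $Jb^2/n\le C_0\delta$ with probability tending to one. By the choice of $\Lambda$,
\[
\frac\eta\delta+\frac b\eta\le C\eta^{\frac{m-1}{m+3}},\qquad \frac\kappa\eta\le C\eta^{\frac{3(m-1)}{m+3}},\qquad \frac{\sqrt J}{n\eta}\to0 .
\]
Thus \eqref{eq:s} holds with $s=C\eta^{2\gamma}$ if $\eta_0$ is small. Now
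\[
\eta\,\big|\E[\tau(G^pG^*)\mid\cF]\big|\le\big(\eta\|\E[G^p\mid\cF]\|_2^2\big)^{1/2}\big(\eta\|G\|_2^2\big)^{1/2}.
\]
The traces involved are bounded and converge in probability to constants, so their conditional expectations have the same limits. By Lemma \ref{lem:signs}, the limit of the left side is at most $(Cs(1+\ell)y)^{1/2}\le C\eta^\gamma(1+\ell)$.

\textit{2.} For $q\in\cQ$ take instead $\sigma_q=\operatorname{sign}\cos\Theta_q$ and $b_q=2a(hq)|\cos\Theta_q|$. Define $\cF$ as before, with $|\cos\Theta_q|$ in place of $|\Theta_q|$. Then $B$ is $\cF$-measurable, and the same estimates for $\delta$ and $b$ hold. Apply the second bound of Lemma \ref{lem:signs} to $H^{0,\epsilon}[\Theta]$, given $\cF$, and let $n\to\infty$.
\end{proof}

\section{Convergence of the eigenvector averages}

We now integrate over the energy. For $T\ge1\ge\eta$ we have $\int_{-T}^T\ell(z)\,dE\le2\log(3T/\eta)$. For $\eta\le\eta_0$ define
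\[
\omega(\eta)=C\inf_{T\ge1}\Big\{\eta^\gamma\Big(T+\log\frac{3T}\eta\Big)+\Big(\nu(\{|t|\ge T/2\})+\frac{2\eta}T\Big)^{1/2}\Big\},
\]
with $C$ large. This function does not depend on the radii, and $\omega(\eta)\to0$ as $\eta\to0$. For uniform points on the torus and $p\ne0$, Lemma \ref{lem:V}, Proposition \ref{prop:resolvent} and dominated convergence on $[-T,T]$ give
\begin{equation}\label{eq:main}
\limsup_n\E V_\eta(H^p,H;I)\le\omega(\eta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:QE}]
We have $\E\|\operatorname{diag}f(X_i)\|_2^2=\|f\|_{L^2}^2$, so by density it suffices to treat $f(x)=e^{2\pi iq\cdot x}$. The case $q=0$ is trivial. For $q\ne0$, identify $f$ with the unitary matrix $\operatorname{diag}f(X_i)$. Then $f^*Hf=H^p$ with $p=rq$, which is fixed and non-zero. Combine \eqref{eq:QV} and \eqref{eq:main}, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deloc}]
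Let $\rho$ be the density of $\mu$. Fix $p\ne0$ and put $f_p=\operatorname{diag}(e^{2\pi ip\cdot X_i/r})$ and $H^p=f_p^*Hf_p$. We claim that
\begin{equation}\label{eq:claim}
\lim_{\eta\to0}\limsup_n\E V_\eta(H^p,H;I)=0 .
\end{equation}
Let $\alpha=\frac{m-1}{2m}$ for the first matrix in \eqref{eq:three}, and $\alpha=-\frac{m+1}{2m}$ for the other two.

Take a probability density $\tilde\rho$ equal to constants $\tilde\rho_Q>0$ on finitely many disjoint cubes $Q$, and to zero elsewhere. Let $\tilde X_i$ be a sample from $\tilde\rho$, coupled so that $\mathbb P(\tilde X_i\ne X_i)\le\|\rho-\tilde\rho\|_{L^1}$. Identify the opposite faces of $Q$ and rescale it to the unit torus. Given their number $n_Q$, the points in $Q$ form a uniform sample with shrinking radius. Let $H_Q$ be the first matrix in \eqref{eq:three} for that sample, and set
\[
\tilde H=\bigoplus_Q\tilde\rho_Q^{\,\alpha}H_Q,\qquad \tilde H^p=\bigoplus_Q\tilde\rho_Q^{\,\alpha}H_Q^p .
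\]
Then $V_\eta(\tilde H^p,\tilde H;I)=\sum_Q\frac{n_Q}nV_{\eta/\tilde\rho_Q^{\alpha}}(H_Q^p,H_Q;I)$. For $t\ge\eta/\eta_0$, monotonicity of $V_\eta$ and \eqref{eq:main} give
\begin{equation}\label{eq:step}
\limsup_n\E V_\eta(\tilde H^p,\tilde H;I)\le\omega(\eta/t)+\mathbb P\big(\tilde\rho(\tilde X_1)^\alpha\le t\big).
\end{equation}

In this paragraph, tightness and negligibility refer to the iterated limit in which first $n\to\infty$ and then $\tilde\rho\to\rho$ in $L^1$. We have $\tilde\rho(\tilde X_1)-\rho(X_1)\to0$ in probability, and $0<\rho(X_1)<\infty$ almost surely. Hence $\tilde H$ and $\tilde H^p$ are tight. Delete the indices $i$ for which $\tilde X_i\ne X_i$ or $\tilde X_i$ is within $O(r)$ of a face; their proportion tends to zero. On the remaining indices the two constructions use the same kernel values. The parameter $R^m$ of the torus $Q$ is $(\tilde\rho_Q+o(1))nr^m$. So, for the first matrix in \eqref{eq:three}, the differences $H-\tilde H$ and $H^p-\tilde H^p$ are negligible. Lebesgue's differentiation theorem and Chebyshev's inequality show that $c_\kk r^m/(D_n)_{11}\to1/\rho(X_1)$ in probability. Thus the same is true for the two Laplacians, whose extra factor $1/\tilde\rho_Q$ is included in $\alpha$.

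By \eqref{eq:stab} and Lemma \ref{lem:V}, we can pass to the limit in \eqref{eq:step} at fixed $\eta$:
\[
\limsup_n\E V_\eta(H^p,H;I)\le\omega(\eta/t)+\mathbb P\big(\rho(X_1)^\alpha\le t\big).
\]
Letting $\eta\to0$ and then $t\to0$ proves \eqref{eq:claim}.

By \eqref{eq:QV}, $\E\frac1n\sum_j|u_j^*f_pu_j|^2\to0$ for every $p\ne0$. For any unit vector $u$ and any $x\in\R^m$,
\[
\int_{\R^m}|u^*f_pu|^2e^{-\pi|p|^2}dp=\sum_{i,l}|u(i)|^2|u(l)|^2e^{-\pi|X_i-X_l|^2/r^2}\ge e^{-4\pi M^2}\Big(\sum_{|X_i-x|\le Mr}|u(i)|^2\Big)^2 .
\]
Dominated convergence in $p$ and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Call a sequence of random matrices \emph{thermal} if it satisfies the conclusion of part 1. Thermal sequences form a vector space. This space is closed under approximation in $\limsup_n\E\|\cdot\|_2^2$, since $\frac1n\sum_j|u_j^*Yu_j|^2\le\|Y\|_2^2$.

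We first show that every $B\in\cB$ is thermal. We may assume that $B$ is Hermitian and $\|B\|\le1$. Let $P_\eta(x)=\frac1\pi\frac\eta{x^2+\eta^2}$, let $c=c(E+i\eta)\in[-1,1]$ be as in Proposition \ref{prop:resolvent}, and put $F=P_\eta*c$. Writing $B_{jj}=u_j^*Bu_j$ and using Jensen's inequality,
\begin{align*}
\frac1n\sum_j\big(B_{jj}-F(\lambda_j)\big)^2&\le\frac1n\sum_j\int P_\eta(E-\lambda_j)(B_{jj}-c)^2\,dE\\
&=\frac1n\sum_jB_{jj}^2-\frac\eta\pi\int\big(2c\,\tau(GBG^*)-c^2\tau(GG^*)\big)\,dE\\
&\le\frac\eta\pi\operatorname{Re}\int\tau\big(G(B-c)G^*(B-c)\big)\,dE .
\end{align*}
The last step uses $\frac1n\sum_jB_{jj}^2\le V_\eta(H,H;B)$ and Lemma \ref{lem:V}. The range $|E|>T$ contributes at most $4t_T$. By Proposition \ref{prop:resolvent}, the upper limit of the expectation is at most $\omega(\eta)$, which is small for small $\eta$.

A basic observable $Y$ has $\E\tau(Y^4)$ bounded, by Lemma \ref{lem:moments}. So its truncations, which lie in $\cB$, approximate it. Hence $Y$ and $BY$ are thermal for every $B\in\cB$.

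\textit{1.} Let $\Pi$ be a Poisson process of intensity one in $B_\varrho(0)$, with a point added at $0$. The law of $\Pi_1$ has density at most $e^{|B_\varrho(0)|}$ with respect to the law of $\Pi$. A local observable therefore satisfies
\[
\E\|A\|_2^2\le C\,\E\sum_{x\in\Pi}|\mathsf a(x,\Pi)|^2 .
\]
The right side is a squared $L^2$ norm for a finite measure on pairs $(x,\Pi)$. Consider the functions
\[
\varphi_0(x)\exp\Big(i\sum_{x'\in\Pi}\varphi_1(x')\Big),\qquad \varphi_0,\varphi_1\in C_c^\infty(B_\varrho(0))\text{ real}.
\]
They are closed under products and conjugation, generate the $\sigma$-algebra, and approximate the constant $1$. So their span is dense in this $L^2$ space. By \eqref{eq:poisson}, the corresponding matrices are $e^{iD[\varphi_1]}S[\hat\varphi_0(-\,\cdot)]$, which are thermal. Hence $A$ is thermal.

\textit{2.} Choose a real Schwartz function $\psi$ with $\psi\ge1$ on $\{|\xi|\le M\}$. The matrix $S_\zeta[\psi]$ is thermal. The signs $\zeta$ are independent of the sample and of the eigenbasis, so averaging over them gives, for any deterministic $F$,
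\[
\E_\zeta\big|u_j^*S_\zeta[\psi]u_j-F(\lambda_j)\big|^2=\sum_q\psi(hq)^2|u_j^*e_q|^4+|F(\lambda_j)|^2 .
\]
Thus the upper limit in part 2 is at most $\epsilon$ for every $\epsilon>0$.
\end{proof}

\end{document}
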